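# WEAK BLOCK SOLVERS AND MONOTONICITY: CONDITIONAL SEPARATIONS OF APPROXIMATION FROM TRUTHFULNESS FOR SINGLE-PARAMETER AGENTS

Claude

*Autonomous unpublished manuscript*

**Abstract** A block solver receives prices for $M$ resources and selects a cheap load vector. It is monotone if raising one price never raises the expected load of that resource. Truthfulness requires this property when each resource is an agent with one private cost. Assuming indistinguishability obfuscation and injective pseudorandom generators, we construct for every $\delta>0$ a class of instances that has a polynomial time solver of ratio $1+M^{-\Omega(1)}$ for all nonnegative prices, but no randomized polynomial time monotone solver of ratio $M^{1-\delta}$. For bids confined to a positive interval, $\mathrm{NP}\neq\mathrm{RP}$ suffices to exclude ratio $M^{1/2-\delta}$ for cost minimization and $M^{1/4-\delta}$ for welfare maximization. These bounds hold for all efficient mechanisms, not only for black-box reductions. The instances have fractional loads and no free disposal. With free disposal, every deterministic minimization solver of ratio $c$ gives a monotone solver of ratio $O(c\log M)$ for prices of bounded length.

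## 1. Introduction.

We consider the *block problem*

$$(BP)\qquad \Lambda(p)=\min\{p^Tx \mid x\in S\},$$

where $S\subset\mathbb{Q}_+^M$ is a finite, succinctly described set of *outcomes*, $x_m$ is the load of resource $m$, and $p\ge0$ is a price vector. We write $e$ for the all-ones vector. A possibly randomized *solver* returns an outcome $\hat x(p)\in S$. With $\bar x(p)=\mathbb{E}\,\hat x(p)$, it has *ratio* $c$ if $p^T\bar x(p)\le c\Lambda(p)$ for all admissible $p$.

Jansen and Zhang [13] showed that a weak solver, of any ratio $c$, can replace an exact one in Lagrangian decomposition. Their method minimizes the maximum expected load over lotteries on $S$ within a factor $c(1+\varepsilon)$, and its number of calls does not depend on $c$. We ask whether weak solvers are equally adequate when the prices are reported by the owners of the resources.

Suppose that agent $m$ has a private cost $p_m$ per unit of load. If a mechanism is truthful in expectation, then adding the incentive inequalities for two reports gives

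$$(MON)\qquad \bar x_m(p'_m,p_{-m})\le \bar x_m(p_m,p_{-m})\quad\text{whenever } p'_m\ge p_m .$$

Conversely, every solver with this property admits truthful payments [1, 15]. We call such a solver *monotone*. In welfare maximization the agents report values $v_m$, the objective $v^Tx$ is maximized, ratio $c$ means expected welfare at least $1/c$ times the optimum, and the load inequality in $(MON)$ is reversed.

Exact solvers are monotone, so the obstacle can only be computational. Can every polynomial time approximation algorithm for single-parameter agents be matched, up to a constant factor, by a polynomial time truthful mechanism? Earlier work [4, 17] excluded black-box transformations, but did not exclude a mechanism designed directly for the problem.

**New results.** We answer this question negatively under complexity assumptions. Let $\delta>0$ be a small constant.

1. Assume indistinguishability obfuscation and injective pseudorandom generators, secure against polynomial size circuits. Then a class of instances of $(BP)$ has a polynomial time approximation scheme (PTAS) for all nonnegative prices, but no randomized polynomial time monotone solver of ratio $M^{1-\delta}$ (Theorem 1). Membership of the input in the class is a promise.
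2. If bids lie in a prescribed positive interval, then $\mathrm{NP}\ne\mathrm{RP}$ suffices and no promise is needed. We separate a PTAS from ratio $M^{1/2-\delta}$ for minimization, and from ratio $M^{1/4-\delta}$ for welfare maximization (Theorem 2).
3. If loads may be increased freely, then a deterministic solver for $(BP)$ of ratio $c$ for all nonnegative prices gives a monotone solver of ratio $O(c\log M)$ for integer prices at most $2^b$. Only the running time depends on $b$ (Theorem 3).

To our knowledge, the first two results are the first computational separations between algorithms and truthful mechanisms for single-parameter agents with a linear objective. The instances are constructed for this purpose and use fractional loads. They do not allow free disposal, and for Theorem 1 this is unavoidable by Theorem 3.

**Related results.** Lavi and Swamy [14], using the decomposition of Carr and Vempala [3], obtained truthful mechanisms from algorithms that verify an integrality gap. Dughmi and Roughgarden [6] did so for packing problems with a fully polynomial scheme. For single-parameter agents, nearly lossless reductions exist for symmetric problems [11] and for Bayesian incentive compatibility [10]. Computational separations are known for multi-parameter valuations [5, 16].

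The closest work is that of Chawla, Immorlica and Lucier [4]. They proved that a black-box reduction for single-parameter welfare maximization must sometimes lose a polynomial factor. Pass and Seth [17] extended this, under a cryptographic assumption, to reductions that can test feasibility. Further black-box limitations, in downward closed settings, appear in [7, 20].

**Main ideas.** For Theorem 1 we hide two outcomes $x,x'$ that are almost equal in every coordinate, so an approximation algorithm may use either one. There are two price vectors $p,p'$ such that $x'$ cannot be found from $p$, and $x$ cannot be found from $p'$. Between $p$ and $p'$ all other outcomes are very expensive. A good solver must therefore switch from $x$ to $x'$. But every price that rises belongs to a resource whose load rises in this switch, and every price that falls belongs to one whose load falls.

The difficulty is that the approximation algorithm must answer every price vector. If some informative query could be computed from both $p$ and $p'$, its answer could be used at both. We show that every informative query reveals a secret key to someone who knows just one of the two sides.

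The connectivity argument behind this is in the spirit of Witsenhausen's work on common information [22]. The use of a pseudorandom generator to remove a branch from an obfuscated program is due to Sahai and Waters [18]. Playing a hidden outcome against monotonicity is the approach of [4]. Encoding a SAT witness in a list decodable hidden set, as in Theorem 2, follows Dobzinski and Vondrák [5].

Section 2 contains the tools, and Section 3 the instances and their approximation algorithm. Section 4 treats monotone solvers.

## 2. Codes and obfuscation.

We use the following theorem of Guruswami and Sudan [9].

$(GS)$ *Given $k\geq 1$, a finite field $F$ and a set $T\subseteq F^2$, one can list, in deterministic time polynomial in $k$ and $|F|$, all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{k|T|}$ points of $T$.*

For $w\in\{0,1\}^k$, let $P_w$ be the polynomial of degree less than $k$ with coefficient vector $w$. The next lemma is a standard concatenation argument, similar to one in [19].

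**Lemma 1** *Let $\zeta=1/(256k^2)$. There is a polynomial time computable code $C:\{0,1\}^k\to\mathbb{F}_4^r$, with $r=O(k^{18})$, in which every codeword contains every symbol exactly $r/4$ times. Given a rational $g\in[0,1]^r$ and $s\in\mathbb{F}_4$, one can list in polynomial time all $w$ with*

$$\Big|\frac1r\sum_{j=1}^r g_j\Big(\mathbf 1[C(w)_j=s]-\frac14\Big)\Big|>\zeta. \tag{1}$$

**Proof:** Let $Q$ be the least power of $4$ with $Q\ge16k/\zeta^4$. Let $F=\mathbb{F}_Q$, and let $\mathrm{Tr}:F\to\mathbb{F}_4$ be the trace. The positions are the $r=4Q^2$ triples $(\xi,\alpha,t)\in F\times F\times\mathbb{F}_4$, and

$$C(w)_{(\xi,\alpha,t)}=\mathrm{Tr}(\alpha P_w(\xi))+t .$$

The shift $t$ makes all symbols equally frequent.

For uniform $(\alpha,t)$, the variables $\mathrm{Tr}(\alpha z)+t$, $z\in F$, are uniform and pairwise independent. Hence the functions $\psi_z=\mathbf 1[\mathrm{Tr}(\alpha z)+t=s]-1/4$ are orthogonal, and their norms are at most one. Put $b_\xi(z)=\mathbb{E}_{\alpha,t}[g_{(\xi,\alpha,t)}\psi_z]$. Bessel's inequality gives $\sum_z b_\xi(z)^2\le1$. So the set $T=\{(\xi,z): |b_\xi(z)|>\zeta/2\}$ has at most $4Q/\zeta^2$ points.

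The left side of (1) equals $|\mathbb{E}_\xi\, b_\xi(P_w(\xi))|$, and $|b_\xi|\le1$. Thus (1) implies that the graph of $P_w$ contains more than $\zeta Q/2\ge\sqrt{k|T|}$ points of $T$. We apply $(GS)$ and test each candidate. □

### 2.1. The cryptographic assumption.

Two distributions are *indistinguishable* if no circuit family of size polynomial in $k$ distinguishes them with non-negligible advantage. Assumption $(A)$ states that both of the following exist.

- An *indistinguishability obfuscator* [2]. This is a randomized polynomial time algorithm $\mathcal O$ that, given $1^k$ and a circuit, returns a circuit computing the same function. If two circuits of equal, polynomial size compute the same function, then their obfuscations are indistinguishable.
- An injective, polynomial time computable map $G:\{0,1\}^k\to\{0,1\}^{2k}$ whose output on a uniform input is indistinguishable from a uniform string.

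Jain, Lin and Sahai [12] construct obfuscators from concrete hardness assumptions. A map $G$ is obtained from any one-way permutation [8].

## 3. The instances and the approximation algorithm.

Fix a positive integer $K$, and put $h=\lceil K\log_2k\rceil$ and $\rho=1+1/k$. We consider only $k\ge4$ large enough that $2hk+1\le k^2$.

Take a complete binary tree of height $h$ and subdivide every edge into a path of $k$ edges. Take two copies of this tree, with vertex sets $V_0,V_1$ and roots $o_0,o_1$, and join the roots by an edge. The resulting tree has a vertex set $V$ of size $N$, where $k^K\le N=O(k^{K+1})$. Its diameter is at most $k^2$ and its maximum degree is three.

Color the edges properly with the three nonzero elements of $\mathbb{F}_4$. Let $\pi_s$ be the involution of $V$ that swaps the ends of every edge of color $s$, and let $\pi_0$ be the identity. Assign loads to the vertices by

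$$a(u)=\begin{cases}a_0:=1-\dfrac1{2k} & \text{for } u\in V_0,\\[2mm] \rho^{-\mathrm{dist}(u,o_1)} & \text{for } u\in V_1.\end{cases} \tag{2}$$

**Lemma 2** *The loads of adjacent vertices differ by a factor of at most $\rho$. No vertex of $V_1$ has load $a_0$, and $\sum_{u\in V_1}a(u)\le k^2$.*

**Proof:** The first two claims follow from $\rho^{-1}<a_0<1$. For $1\le l\le h$, there are $2^lk$ vertices of $V_1$ whose distance from $o_1$ lies in $((l-1)k,lk]$. Since $\rho^k\ge2$, each has load at most $2^{1-l}$. The sum is therefore at most $1+2hk$. □

The resources are the $M=rN$ pairs $(j,i)$ with $1\le j\le r$ and $1\le i\le N$. A *labelling* $\sigma$ is a sequence of bijections $\sigma_j:\{1,\dots,N\}\to V$, $1\le j\le r$. It defines a load vector and a price vector:

$$x^\sigma_{(j,i)}=a(\sigma_j(i)),\qquad p^\sigma_{(j,i)}=\mathbf 1[\sigma_j(i)\in V_1]. \tag{3}$$

A *key* $w\in\{0,1\}^k$ acts on labellings by $(w*\sigma)_j=\pi_{C(w)_j}\circ\sigma_j$. Note that $w*(w*\sigma)=\sigma$.

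A *query* is a vector $g\in\{0,\frac1{16},\frac2{16},\dots,1\}^M$, and $\bar g$ is the average of its entries. Define

$$\mu_\sigma(u,s)=\frac1r\sum_{j:\,C(w)_j=s} g_{(j,\sigma_j^{-1}(u))},\qquad \mu_\sigma(u)=\frac1r\sum_{j=1}^r g_{(j,\sigma_j^{-1}(u))} .$$

We use two properties of a pair $(g,\sigma)$.

- It *exposes* $w$ if $|\mu_\sigma(u,s)-\mu_\sigma(u)/4|>\zeta$ for some $u$ and $s$. By $4N$ applications of Lemma 1, all exposed keys can be listed in polynomial time.
- It is *skewed* if the average of $\mu_\sigma(u)$ over $u\in V_0$ is less than $\bar g-1/16$. This property does not involve a key.

**Lemma 3** *Let $\sigma'=w*\sigma$. If neither $(g,\sigma)$ nor $(g,\sigma')$ exposes $w$, then neither pair is skewed.*

**Proof:** By definition, $\mu_{\sigma'}(u,s)=\mu_\sigma(\pi_s(u),s)$. The hypothesis therefore gives

$$|\mu_{\sigma'}(u)-\mu_\sigma(\pi_s(u))|\le8\zeta\qquad\text{for all } u,s.$$

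Comparing with the case $s=0$ shows that $\mu_\sigma$ changes by at most $16\zeta$ along each edge. So any two of its values differ by at most $16\zeta k^2=1/16$. Their average over $V$ is $\bar g$, and hence $(g,\sigma)$ is not skewed. The roles of $\sigma$ and $\sigma'$ can be exchanged. □

Let $R_\sigma(g)=x^\sigma$ if $(g,\sigma)$ is skewed, and $R_\sigma(g)=\bot$ otherwise. For $\sigma'=w*\sigma$, define a polynomial size circuit on queries by

$$\Pi_{\sigma,w}(g)=\begin{cases}R_{\sigma'}(g)&\text{if }(g,\sigma)\text{ exposes }w,\\ R_\sigma(g)&\text{otherwise.}\end{cases} \tag{4}$$

This circuit behaves in the same way from both sides.

**Lemma 4** *Let $\eta\in\{\sigma,\sigma'\}$. If $(g,\eta)$ does not expose $w$, then $\Pi_{\sigma,w}(g)=R_\eta(g)$. Moreover, $\Pi_{\sigma,w}(p^\eta)=x^\eta$.*

**Proof:** The first claim is immediate from (4), except when $\eta=\sigma'$ and neither pair exposes $w$. In that case $R_\sigma(g)=R_{\sigma'}(g)=\bot$ by Lemma 3.

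For $g=p^\eta$, the entry $g_{(j,\eta_j^{-1}(u))}$ does not depend on $j$. All symbols of a codeword are equally frequent, so $(g,\eta)$ exposes no key. The pair is skewed, because $\mu_\eta$ vanishes on $V_0$ and $\bar g=1/2$. □

An *instance* consists of $1^k$ and any possible output $\tilde\Pi$ of $\mathcal O$ on a circuit $\Pi_{\sigma,w}$. The circuit is first padded to a fixed polynomial size that also suffices for the circuits in Lemma 6. The outcome set is

$$S=\{x^\sigma,x^{\sigma'}\}\cup D, \tag{5}$$

where the *default outcomes* in $D$ are all vectors with $3M/4$ entries equal to $1/2$ and $M/4$ entries equal to $0$.

The instance determines $S$, and membership in $S$ can be tested in polynomial time. Indeed, for a vector $z$ put $g^z_m=\mathbf 1[z_m\ne a_0]$. By Lemmas 2 and 4,

$$z\in\{x^\sigma,x^{\sigma'}\}\iff\tilde\Pi(g^z)=z. \tag{6}$$

**Algorithm** $\mathcal W(\tilde\Pi,p)$:

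1. Compute a cheapest default outcome $y$. Let $\tau$ be the largest price on its support.
2. **If** $\tau=0$, **return** $y$.
3. Set $g_m:=\lfloor16\min\{p_m/\tau,1\}\rfloor/16$ for all $m$, and $z:=\tilde\Pi(g)$.
4. **If** $z=\bot$, **return** $y$. **Otherwise return** the cheaper of $y$ and $z$.

**Lemma 5** *Algorithm $\mathcal W$ has ratio $\rho$ on every instance and for every $p\ge0$.*

**Proof:** We may assume $\tau>0$. By Lemma 2, the vectors $x^\sigma$ and $x^{\sigma'}$ are within a factor $\rho$ in every coordinate. This proves the claim if $z\ne\bot$.

If $z=\bot$, then $(g,\eta)$ is not skewed for some $\eta\in\{\sigma,\sigma'\}$. Counting only resources with labels in $V_0$, and using $k\ge4$, we get

$$p^Tx^\eta\ge a_0\,\frac{\tau M}2\Big(\bar g-\frac1{16}\Big)\ge\frac{\tau M}2\Big(\bar g-\frac3{16}\Big).$$

The $M/4$ resources outside the support of $y$ have $g_m=1$, and those inside have $p_m\le\tau(g_m+1/16)$. Hence

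$$p^Ty\le\frac{\tau M}2\Big(\bar g-\frac14+\frac1{16}\Big)\le p^Tx^\eta .$$

The other hidden outcome costs at least $p^Tx^\eta/\rho$. Thus $p^Ty\le\rho\Lambda(p)$. □

## 4. Analysis of monotone solvers.

Write $x,p$ for $x^\sigma,p^\sigma$, and $x',p'$ for $x^{\sigma'},p^{\sigma'}$. The only edge between $V_0$ and $V_1$ is $o_0o_1$, and its color occurs $r/4$ times in $C(w)$. So $p$ and $p'$ differ in exactly $r/2$ resources. Half of these are of each of the two kinds

$$\begin{aligned}(p_m,x_m)&=(0,a_0), &\quad (p'_m,x'_m)&=(1,1);\\ (p_m,x_m)&=(1,1), &\quad (p'_m,x'_m)&=(0,a_0).\end{aligned} \tag{7}$$

In particular $x\ne x'$. A *random instance* is obtained by choosing $\sigma$, $w$ and the coins of $\mathcal O$ uniformly and independently.

**Lemma 6** *Assume $(A)$. For every randomized polynomial time algorithm $\mathcal A$ and a random instance, both $\Pr[\mathcal A(\tilde\Pi,\sigma)=x']$ and $\Pr[\mathcal A(\tilde\Pi,\sigma')=x]$ are negligible in $k$.*

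**Proof:** Let $\eta$ be the labelling given to $\mathcal A$. Each key acts bijectively on labellings, so in both cases $w$ is uniform and independent of $\eta$.

Consider the following test on a pair $(\tilde\Pi,\eta)$. It computes the vector $z=\mathcal A(\tilde\Pi,\eta)$, and accepts if $z\ne x^\eta$ and $\tilde\Pi(g^z)=z$. By (6), it accepts whenever $\mathcal A$ finds the other hidden outcome.

For $Y\in\{0,1\}^{2k}$, define a circuit $\Pi^*_{\eta,Y}$ as follows. On input $g$ it lists the keys exposed by $(g,\eta)$.

- If no listed key $\hat w$ satisfies $G(\hat w)=Y$, it returns $R_\eta(g)$.
- If some listed $\hat w$ does, it returns $\Pi_{\eta,\hat w}(g)$ in the case $\eta=\sigma$, and $\Pi_{\hat w*\eta,\hat w}(g)$ in the case $\eta=\sigma'$.

In each case this circuit can be built in polynomial time from $\eta$ and $Y$ alone.

By Lemma 4 and the injectivity of $G$, the circuits $\Pi^*_{\eta,G(w)}$ and $\Pi_{\sigma,w}$ compute the same function. Obfuscating the former instead of the latter therefore changes the acceptance probability negligibly. The experiment now uses $w$ only through $G(w)$. Replacing $G(w)$ by a uniform $Y$ again changes the probability negligibly.

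A uniform $Y$ lies outside the image of $G$ with probability $1-2^{-k}$. In that event the circuit computes $R_\eta$, whose only values are $x^\eta$ and $\bot$, and the test rejects. □

The next lemma shows that a good monotone solver must do what Lemma 6 forbids.

**Lemma 7** *On every instance, a monotone solver of ratio $\gamma$ satisfies*

$$\Pr[\hat x(p)=x']+\Pr[\hat x(p')=x]\ \ge\ 1-\frac{96\,\gamma r^2k^3}{M}.$$

**Proof:** Move from $p$ to $p'$ by changing the $r/2$ prices in (7) one at a time. Let $\tilde p$ be any vector on this path. By Lemma 2,

$$\Lambda(\tilde p)\le\tilde p^Tx\le rk^2+r/4\le2rk^2 .$$

At least $M/2-r/4$ entries of $\tilde p$ equal one. Every default outcome therefore costs at least $\frac12(M/4-r/4)\ge M/16$. Consequently

$$\Pr[\hat x(\tilde p)\in D]\le\beta:=\frac{32\gamma rk^2}{M}.$$

Put $\phi(\tilde p)=\Pr[\hat x(\tilde p)=x']$. All loads lie in $[0,1]$, so for every $m$,

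$$\big|\bar x_m(\tilde p)-x_m-\phi(\tilde p)(x'_m-x_m)\big|\le\beta. \tag{8}$$

Consider the step that changes the price of $m$. If the price rises, then $x'_m-x_m=1/(2k)$ by (7), and $\bar x_m$ cannot increase. If it falls, then $x'_m-x_m=-1/(2k)$, and $\bar x_m$ cannot decrease. In both cases (8) shows that $\phi$ grows by at most $4k\beta$.

Summing over the path gives $\phi(p')\le\phi(p)+2rk\beta$. Finally,

$$\Pr[\hat x(p')=x]\ge1-\beta-\phi(p')\ge1-3rk\beta-\phi(p),$$

which is the claim. □

**Theorem 1** *Assume $(A)$. For every $\delta\in(0,1)$ there is a class of instances of $(BP)$, with loads in $[0,1]$ and polynomial time recognizable outcomes, such that:*

*(a) a deterministic polynomial time solver has ratio $1+M^{-\Omega(1)}$ for all nonnegative prices, and the class has a PTAS;*

*(b) no randomized polynomial time solver is monotone and has ratio $M^{1-\delta}$ on all sufficiently large instances, even if only prices in $\{0,1\}^M$ are admissible.*

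*In particular, no polynomial time mechanism that is truthful in expectation has this ratio.*

**Proof:** Use the instances of Section 3 with $K=\lceil40/\delta\rceil$. Since $M=k^{O(1)}$, Lemma 5 gives the ratio in (a). For accuracy $\varepsilon$, use $\mathcal W$ if $k\ge1/\varepsilon$. Otherwise $M$ is bounded in terms of $\varepsilon$, and we solve $(BP)$ exactly by evaluating $\tilde\Pi$ on all queries.

For (b), suppose that such a solver exists. We have $r^2k^3=O(k^{39})$ and $M^\delta\ge k^{40}$. So the sum in Lemma 7 is $1-O(1/k)$ on every large instance. But $p$ is computable from $\sigma$, and $p'$ from $\sigma'$. By Lemma 6, the expectation of the same sum over a random instance is negligible, a contradiction. □

**Remark.** If $\Pi_{\sigma,w}$ is available only as an oracle, no assumption is needed. Run the test of Lemma 6 with the oracle $R_\eta$. Each query exposes $k^{O(1)}$ keys, and by Lemma 4 the true oracle gives the same answers until $w$ is exposed. Together with Lemma 7, this shows that a monotone solver of ratio $M^{1-\delta}$ needs $2^k/k^{O(1)}=2^{M^{\Omega(1)}}$ queries.

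### 4.1. Analysis for bids in a positive interval.

Now only bids in $[1,H]^M$ are admissible, where $H$ is determined by the instance. The approximation algorithm no longer has to handle bids concentrated on a few resources. One default outcome and one hidden outcome then suffice.

An instance is a Boolean formula of length $k\ge2$. Its assignments are padded with zeros to strings $w\in\{0,1\}^k$. Fix $K\ge2$, and let $Q$ be the least power of $4$ with $Q\ge k^K$. The resources are the $M=Q^2$ points of $\mathbb{F}_Q^2$. Let $\Gamma_w$ be the graph of $P_w$, and let $\chi^w$ be its incidence vector.

**Lemma 8** *Given $p\in[1,H]^M$, one can compute in polynomial time a list of assignments such that every unlisted $w$ satisfies*

$$p^T\chi^w\le\frac{\sqrt{kH}}{Q}\,p^Te .$$

**Proof:** Apply $(GS)$ to the at most $M$ distinct nonempty sets $T_t=\{m: p_m\ge t\}$. For an unlisted $w$, the Cauchy–Schwarz inequality gives

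$$p^T\chi^w=\int_0^H|\Gamma_w\cap T_t|\,dt\le\int_0^H\sqrt{k|T_t|}\,dt\le\sqrt{kH\,p^Te}.$$

The claim follows from $p^Te\ge Q^2$. □

**Theorem 2** *Let $0<\delta<1/4$. There are a cost minimization problem and a welfare maximization problem for single-parameter agents, each with bids in an interval $[1,H]$ where $H\le M$, with polynomial time recognizable instances and outcomes, and with a PTAS. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time monotone solver has ratio $M^{1/2-\delta}$ for the first, or ratio $M^{1/4-\delta}$ for the second. This holds even for bids in $\{1,H\}^M$.*

**Proof:** Take $K=\lceil2/\delta\rceil$, so that $M^\delta\ge k^4$. We use the theorem of Valiant and Vazirani [21]: if a randomized polynomial time algorithm finds the satisfying assignment of every uniquely satisfiable formula with inverse polynomial probability, then $\mathrm{NP}=\mathrm{RP}$. In both problems below, $w$ can be recovered from the outcome $x^w$ by interpolation.

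*Minimization.* Put $H=Q^2/k^3$. The outcomes are

$$y=(1+1/k)e\qquad\text{and}\qquad x^w=e-\chi^w\quad\text{for every satisfying } w .$$

By Lemma 8, an unlisted $w$ has $p^Tx^w\ge(1-1/k)p^Te$. So the best among $y$ and the outcomes of listed satisfying assignments has ratio $(k+1)/(k-1)$. Exhaustive search for small $k$ turns this into a PTAS.

Let $w$ be the only satisfying assignment, and consider a monotone solver of ratio $M^{1/2-\delta}\le Q/(2k^3)$. Give price $H$ to the resources in $\Gamma_w$ and price $1$ to the rest. Then $x^w$ costs at most $Q^2$, while $y$ costs at least $HQ=Q^3/k^3$. Hence $\Pr[y]\le1/2$.

Raise the remaining prices to $H$ one at a time. The expected load of the resource being changed is $1+\Pr[y]/k$, so $\Pr[y]$ never increases. At the price vector $He$, which does not depend on $w$, the solver thus returns $x^w$ with probability at least $1/2$. This gives $\mathrm{NP}=\mathrm{RP}$.

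*Maximization.* Put $H=Q$ and $\theta=k^2/\sqrt Q$. The outcomes are

$$y=\theta e\qquad\text{and}\qquad x^w=(1+1/k)\theta e+\chi^w\quad\text{for every satisfying } w .$$

By Lemma 8, an unlisted $w$ has $v^T\chi^w\le(\theta/k)v^Te$, and so $v^Tx^w\le(1+2/k)v^Ty$. This gives a PTAS as before.

Again let $w$ be unique, and consider a monotone solver of ratio $M^{1/4-\delta}\le1/(4\theta)$. Give value $H$ to $\Gamma_w$ and value $1$ to the rest. The optimum is at least $Q^2$ and $v^Ty\le2\theta Q^2$. The solver obtains a fraction at least $4\theta$ of the optimum, so $\Pr[x^w]\ge2\theta$.

Raise the remaining values to $H$ one at a time. The expected load of the agent being changed is $\theta(1+\Pr[x^w]/k)$, so $\Pr[x^w]$ never decreases. At $He$ the solver returns $x^w$ with probability at least $2\theta=k^{-O(1)}$, and again $\mathrm{NP}=\mathrm{RP}$. □

### 4.2. Analysis for free disposal.

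An instance of $(BP)$ allows *free disposal* if every vector that dominates an outcome may also be returned. For $0/1$ outcomes it is enough that the feasible sets be closed under taking supersets. The loss from monotonicity is then at most logarithmic.

**Theorem 3** *Suppose that free disposal is allowed, and that $\mathcal B$ is a deterministic solver for $(BP)$ of ratio $c$ for all nonnegative prices. Let $L=\lceil\log_2M\rceil$. For integer prices in $[0,2^b]$ there is a randomized solver of ratio $c(3L+8)$ that is monotone for every choice of its coins and calls $\mathcal B$ at most $M(b+L+2)$ times.*

**Proof:** Let $U=\{0,1,2,4,\dots,2^{b+L}\}$. Round each $p_m$ up to the nearest $q_m\in U$, so that $p\le q\le2p$. Draw independent $d_m\in\{0,\dots,L\}$ with $\Pr[d_m=d]=2^{-d-1}$ for $d<L$. Put $\tilde q_m=2^{d_m}q_m$, so that $\mathbb{E}\,\tilde q=(L/2+1)q$. Return the vector with entries

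$$\hat x_m=\max\{\mathcal B_m(u,\tilde q_{-m})\mid u\in U,\ u\ge q_m\}. \tag{9}$$

It dominates $\mathcal B(\tilde q)$ and is therefore feasible. Raising $p_m$ only removes terms from the maximum in (9), which proves monotonicity.

Let $x^*$ be optimal for $p$. We bound $\mathbb{E}\,q^T\hat x$, ignoring resources with $q_m=0$. The terms $u=2^dq_m$ with $d<L$ contribute at most

$$\sum_m\sum_{d<L}q_m\,\mathbb{E}\,\mathcal B_m(2^dq_m,\tilde q_{-m})\le2\,\mathbb{E}\,\tilde q^T\mathcal B(\tilde q)\le2c\,\mathbb{E}\,\tilde q^Tx^*=c(L+2)\,q^Tx^* .$$

Every other term has $u\ge Mq_m$. The ratio of $\mathcal B$ gives $u\,\mathcal B_m(u,\tilde q_{-m})\le c(\tilde q^Tx^*+ux^*_m)$, and hence

$$q_m\mathcal B_m(u,\tilde q_{-m})\le c\,(\tilde q^Tx^*/M+q_mx^*_m).$$

The right side does not depend on $u$, and its expected sum over $m$ is at most $c(L/2+2)q^Tx^*$. Altogether,

$$\mathbb{E}\,p^T\hat x\le c(3L/2+4)\,q^Tx^*\le c(3L+8)\Lambda(p).\qquad\square$$

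## 5. Conclusion.

A weak block solver suffices for Lagrangian decomposition, but under the stated assumptions it need not suffice for truthful mechanisms. Even with one private number per agent, an approximation scheme can coexist with an almost linear lower bound for all efficient mechanisms that are truthful in expectation.

Our constructions do not give a separation for $0/1$ loads, for a natural combinatorial problem, or for welfare maximization with unrestricted nonnegative values. We also do not know whether $\mathrm{NP}\ne\mathrm{RP}$ suffices in Theorem 1. Finally, we have not decided whether a constant loss is achievable with free disposal, either in Theorem 3 or for downward closed welfare problems.

## References

[1] A. Archer and É. Tardos, Truthful mechanisms for one-parameter agents, FOCS 2001.

[2] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan and K. Yang, On the (im)possibility of obfuscating programs, *Journal of the ACM*, 59 (2012).

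[3] R. Carr and S. Vempala, Randomized metarounding, *Random Structures and Algorithms*, 20 (2002).

[4] S. Chawla, N. Immorlica and B. Lucier, On the limits of black-box reductions in mechanism design, STOC 2012. See also arXiv:1109.2067.

[5] S. Dobzinski and J. Vondrák, The computational complexity of truthfulness in combinatorial auctions, EC 2012.

[6] S. Dughmi and T. Roughgarden, Black-box randomized reductions in algorithmic mechanism design, *SIAM Journal on Computing*, 43 (2014).

[7] E. Gergatsouli, B. Lucier and C. Tzamos, The complexity of black-box mechanism design with priors, EC 2019, arXiv:1906.10794.

[8] O. Goldreich, *Foundations of Cryptography: Basic Tools*, Cambridge University Press (2001).

[9] V. Guruswami and M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, *IEEE Transactions on Information Theory*, 45 (1999).

[10] J. D. Hartline and B. Lucier, Bayesian algorithmic mechanism design, STOC 2010, arXiv:0909.4756.

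[11] Z. Huang, L. Wang and Y. Zhou, Black-box reductions in mechanism design, APPROX 2011.

[12] A. Jain, H. Lin and A. Sahai, Indistinguishability obfuscation from well-founded assumptions, STOC 2021.

[13] K. Jansen and H. Zhang, Approximation algorithms for general packing problems with modified logarithmic potential function, IFIP TCS 2002.

[14] R. Lavi and C. Swamy, Truthful and near-optimal mechanism design via linear programming, *Journal of the ACM*, 58 (2011).

[15] R. B. Myerson, Optimal auction design, *Mathematics of Operations Research*, 6 (1981).

[16] C. Papadimitriou, M. Schapira and Y. Singer, On the hardness of being truthful, FOCS 2008.

[17] R. Pass and K. Seth, On the impossibility of black-box transformations in mechanism design, SAGT 2014.

[18] A. Sahai and B. Waters, How to use indistinguishability obfuscation: deniable encryption, and more, STOC 2014.

[19] M. Sudan, L. Trevisan and S. Vadhan, Pseudorandom generators without the XOR lemma, *Journal of Computer and System Sciences*, 62 (2001).

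[20] W. Suksompong, On black-box transformations in downward-closed environments, arXiv:1707.00230 (2017).

[21] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoretical Computer Science*, 47 (1986).

[22] H. S. Witsenhausen, On sequences of pairs of dependent random variables, *SIAM Journal on Applied Mathematics*, 28 (1975).
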